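\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\CC}{\mathscr C}
\newcommand{\DD}{\mathscr D}
\newcommand{\LL}{\mathcal L}
\newcommand{\cont}{\mathfrak c}
\newcommand{\sd}{\bigtriangleup}

\begin{document}

\title{\LARGE\bf PAC learnability versus VC dimension under Martin's Axiom:
a short proof by counting mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Pestov says that, under Martin's Axiom, a class of universally
measurable sets is PAC learnable exactly when its VC dimension is finite. The
original proof extends the uniform Glivenko--Cantelli theorem, by transfinite
induction, from countable classes to classes of size less than continuum. We
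give a short proof which needs neither the induction nor uniform convergence.
Martin's Axiom serves only to show that the set of mistakes of a suitable
consistent rule is measurable. A direct count, based on Sauer's lemma, then
bounds the error. The proof also covers classes of cardinality greater than
continuum, which the statement allows but the original argument does not reach.
\end{abstract}

\section{Introduction}

Finite Vapnik--Chervonenkis (VC) dimension is the classical criterion for
distribution-free PAC learnability \cite{VC,BEHW}. Its sufficiency is usually
proved under a measurability hypothesis on the concept class as a whole (see
\cite{KW,Gupta} for recent discussions), and then every consistent learning
rule succeeds.

Without such a hypothesis, a consistent rule may fail even on a class of Borel
sets of VC dimension one. Blumer {\em et al.} \cite{BEHW}, building on Durst
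and Dudley \cite{DD}, showed this under the Continuum Hypothesis (CH), and an
example in ZFC has recently been found \cite{CFR}. Pestov
\cite[Theorem~2]{Pestov} discovered that under Martin's Axiom (MA), which
follows from CH, the criterion itself nevertheless survives.

\begin{theorem}[Pestov]
\label{th:main}
Assume MA, and let $\CC$ be a class of universally measurable subsets of a
standard Borel space $\Omega$. These conditions are equivalent:
\begin{enumerate}
\item $\CC$ admits a distribution-free PAC learning rule;
\item $\CC$ has finite VC dimension.
\end{enumerate}
\end{theorem}
\smallskip

The substance is in (2)$\Rightarrow$(1). The proof in \cite{Pestov}, which
develops \cite{Pestov10} and is the only one we know of, starts from the
uniform Glivenko--Cantelli theorem for countable VC classes. A transfinite
induction carries that theorem, with a common sample complexity, to all
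subclasses of size less than $\cont=2^{\aleph_0}$. A well-ordering provides a
rule whose outputs for a fixed target lie in such a subclass. Finally,
measurability of the error of this rule is checked separately.

The point of this note is that a version of the last check is all the set
theory one needs, and that uniform convergence can be left out altogether. If
the set of pairs (sample, misclassified point) of a consistent rule is
measurable, then the rule is PAC by a count taking a few lines
(Lemma~\ref{l:count}). Under MA, every concept class has a consistent rule of
this kind (Lemma~\ref{l:rule}). Beyond basic measure theory, we use only
Sauer's lemma and the Martin--Solovay theorem, on both of which the original
proof also rests.

There is a gain in scope as well. The argument of \cite{Pestov} passes through
a result on Borel classes (Theorem~13 there) and needs $|\CC|\leq\cont$. A VC
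class of universally measurable sets can be larger, and the rule of
\cite{Pestov} can then fail (Example~\ref{ex:large}). We avoid this by placing
at the start of the well-ordering a subclass which is dense for every measure.

Several ingredients are borrowed. Returning the first consistent concept in a
well-ordering goes back to \cite{BEHW}. Keeping the initial segments small, and
applying MA to the sets on which the rule is constant, are Pestov's ideas
\cite{Pestov10,Pestov}. Our count is a variant of double sampling
\cite{VC,BEHW}, in the style of leave-one-out bounds \cite{HLW}; a binomial
coefficient is compared with the number of traces in a similar way in
\cite{Matousek}, and moments are computed by adding sample points in \cite{CG}.
Hanneke and Shaeiri \cite{HS} also count the error patterns of rules trained on
subsamples, and they stress that only the learner, and not the class, has to be
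measurable. There this measurability is an assumption, while here it has to be
proved.

\section{The setting}

We keep the conventions of \cite{Pestov}. A {\em measure} on a standard Borel
space is a Borel probability measure, identified with its completion. This
applies to the powers $\mu^{\otimes n}$ too, and measurability always refers to
the completion. A set is {\em universally measurable} if it is measurable for
every measure. A {\em concept class} is a non-empty family $\CC$ of universally
measurable subsets of a standard Borel space $\Omega$.

Consider a map
\[\LL\colon\bigcup_{n\geq 1}\Omega^n\times\{0,1\}^n\to\CC.\]
Given a target $C\in\CC$, a measure $\mu$ on $\Omega$ and $n\geq1$, write
$C\cap\sigma$ for the labelling of $\sigma\in\Omega^n$ by $C$. The
{\em hypothesis}, the {\em error} and the {\em mistake set} are
\begin{align*}
h(\sigma)&=\LL(\sigma,C\cap\sigma),\\
r(\sigma)&=\mu(h(\sigma)\sd C),\\
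M&=\{(\sigma,y)\in\Omega^n\times\Omega\colon y\in h(\sigma)\sd C\}.
\end{align*}
The map $\LL$ is {\em consistent} if $h(\sigma)$ always agrees with $C$ at the
points of $\sigma$. It is a {\em learning rule} if $r$ is
$\mu^{\otimes n}$-measurable for all $C,\mu,n$. A learning rule is
{\em distribution-free PAC} if, for each $\e>0$,
\[\sup_{C,\mu}\ \mu^{\otimes n}\{\sigma\colon r(\sigma)>\e\}\to0
\quad\mbox{as }n\to\infty.\]

A finite set $S\subseteq\Omega$ is {\em shattered} if each of its subsets has
the form $H\cap S$ with $H\in\CC$. The {\em VC dimension} of $\CC$ is the
supremum of the sizes of shattered sets. If it equals $d<\infty$, then
{\em Sauer's lemma} \cite{Sauer} says that for any $x_1,\ldots,x_m\in\Omega$,
distinct or not, the number of sets $\{i\colon x_i\in H\}$, $H\in\CC$, is at
most
\[\Phi_d(m)=\sum_{i=0}^d\binom mi.\]

\section{Revisiting consistent rules}

The rule of \cite{Pestov} well-orders $\CC$ arbitrarily in type $|\CC|$ and
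returns the first concept consistent with the sample. The following extension
of the example of \cite{DD,BEHW} shows why we shall choose the ordering with
more care. It is not used in the proof.

\begin{example}
\label{ex:large}
Assume CH, and let $\Omega=[0,1]\cup[2,3]$. Well-order $[0,1]$ in type
$\omega_1$, so that the set $I_y$ of predecessors of each $y$ is countable.
Take a Luzin set $N\subseteq[2,3]$. It has cardinality $\aleph_1$ and is null
for every non-atomic measure \cite{Miller}, so all its subsets are universally
measurable. Identify $N$ with the tree of binary sequences of countable ordinal
length. Let $\CC$ consist of the sets $I_y$, the interval $[0,1]$, and the
$2^{\aleph_1}>\cont$ branches of the tree.

Given two points, either no concept contains both, or every concept containing
the later one contains the earlier one. So the VC dimension is one. Now
well-order $\CC$ in type $|\CC|$ with the sets $I_y$ first. For the target
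$[0,1]$ and Lebesgue measure on it, the first consistent concept is almost
surely some $I_y$. The error is one at every sample size.
\end{example}
\smallskip

The error in this example is almost surely constant, hence measurable. It is
the mistake set which is not, and the next lemma shows that this is the only
way for a consistent rule to fail on a VC class. The lemma holds in ZFC.

\begin{lemma}
\label{l:count}
Let $\CC$ have VC dimension $d<\infty$, and let $\LL$ be consistent. Fix
$C,\mu,n$, and suppose that $M$ is $\mu^{\otimes(n+1)}$-measurable. Then $r$ is
measurable, and for every integer $k\geq1$
\begin{equation}
\label{eq:moment}
\binom{n+k}{k}\int r^k\,d\mu^{\otimes n}\leq\Phi_d(n+k).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $r(\sigma)$ is the measure of the section of $M$ over $\sigma$, the
function $r$ is measurable by Fubini's theorem.

Put $m=n+k$. For $x\in\Omega^m$ and a $k$-element set
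$J\subseteq\{1,\ldots,m\}$, let $x_{-J}\in\Omega^n$ be $x$ with the coordinates
in $J$ deleted. Consider the event that all the deleted points are
misclassified:
\[E_J=\{x\in\Omega^m\colon (x_{-J},x_j)\in M\mbox{ for all }j\in J\}.\]
It is measurable, because each map $x\mapsto(x_{-J},x_j)$ preserves measure.
Its section over $x_{-J}=\sigma$ is $(h(\sigma)\sd C)^k$, so
\[\mu^{\otimes m}(E_J)=\int r^k\,d\mu^{\otimes n}.\]

If $x\in E_J$, the concept $h(x_{-J})\in\CC$ disagrees with $C$ at $x_i$ for
every $i\in J$ and, by consistency, for no other $i$. Different sets $J$ with
$x\in E_J$ thus yield different labellings of $x$ by members of $\CC$. By
Sauer's lemma, $\sum_J\mathbf 1_{E_J}(x)\leq\Phi_d(m)$ for every $x$.
Integrating gives (\ref{eq:moment}).
\end{IEEEproof}

\section{A measurable rule under Martin's Axiom}

We use MA only through the following classical result.

\begin{theorem}[Martin--Solovay \cite{MS}]
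\label{th:ms}
Assume MA. For any measure on a standard Borel space, a union of fewer than
$\cont$ measurable sets is measurable.
\end{theorem}
\smallskip

The textbook version says that a union of fewer than $\cont$ Lebesgue null sets
is null \cite[Theorem~II.2.21]{Kunen}. It passes to any measure, since null
sets avoid the atoms, and the non-atomic part is zero or isomorphic to a
multiple of Lebesgue measure on $[0,1]$ \cite[Theorem~17.41]{Kechris}. To get
the version above, take a countable subfamily whose union $U$ has the largest
possible measure, and note that every set of the family is null outside $U$.

\begin{lemma}
\label{l:rule}
Assume MA. Every concept class $\CC$ admits a consistent map $\LL$ whose
mistake set is $\mu^{\otimes(n+1)}$-measurable for all $C,\mu,n$.
\end{lemma}

\begin{IEEEproof}
For each measure $\mu$ the space $L^1(\mu)$ is separable, so we may choose a
countable $\DD_\mu\subseteq\CC$ which is dense in $\CC$ for the distance
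$\mu(G\sd H)$. There are at most $\cont$ measures, as each is determined by its
values on a fixed countable algebra generating the Borel sets. Hence
$\DD=\bigcup_\mu\DD_\mu$ has cardinality at most $\cont$. Take a well-ordering
$\prec$ of $\CC$ which lists $\DD$ first, in type $|\DD|$. Every member of
$\DD$ then has fewer than $\cont$ predecessors. Let $\LL$ return the first
concept agreeing with the labelled sample, or the first concept of $\CC$ if
none agrees. This map is consistent.

Fix $C,\mu,n$. The samples on which a concept $H$ agrees with $C$ form the
measurable set $A_H=(\Omega\setminus(H\sd C))^n$. For $D\in\DD_\mu$, the part of
$M$ where $h(\sigma)\preceq D$ is
\[M_D=\bigcup_{H\preceq D}
\Bigl[\Bigl(A_H\setminus\bigcup_{G\prec H}A_G\Bigr)\times(H\sd C)\Bigr].\]
All the unions here have fewer than $\cont$ terms, so $M_D$ is measurable by
Theorem~\ref{th:ms}. If $\sigma\in A_D$, then $h(\sigma)\preceq D$. Therefore
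\[M\setminus M_D\subseteq(\Omega^n\setminus A_D)\times\Omega.\]
The right-hand side has measure at most $n\mu(D\sd C)$, which by density can be
made arbitrarily small. So $M$ is the union of a null set and the countably
many measurable sets $M_D$, $D\in\DD_\mu$.
\end{IEEEproof}

\subsection*{Proof of Theorem \ref{th:main}}

(2)$\Rightarrow$(1). Let $d$ be the VC dimension, and take $\LL$ from
Lemma~\ref{l:rule}. By Lemma~\ref{l:count} it is a learning rule, and Markov's
inequality gives
\begin{equation}
\label{eq:tail}
\mu^{\otimes n}\{r>\e\}\leq\frac{\Phi_d(n+k)}{\e^k\binom{n+k}{k}}
\end{equation}
for all $C$, $\mu$, $n$ and $k$. Choose $k=d+1$. As polynomials in $n$, the
numerator has degree $d$ and the denominator has degree $d+1$. Neither depends
on $C$ or $\mu$, so $\LL$ is distribution-free PAC.

(1)$\Rightarrow$(2). We recall the standard argument (cf.\ \cite{BEHW}).
Suppose the VC dimension is infinite, and fix any learning rule and any $n$.
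Let $\mu$ be uniform on a shattered set $S$ of size $2n$. Pick one concept for
each labelling of $S$, and draw the target uniformly from these, independently
of the sample. Given the labelled sample, the hypothesis is fixed, while the
labels of the unseen points of $S$, at least $n$ in number, are fair coins. So
the mean error is at least $1/4$, and some target has
$\int r\,d\mu^{\otimes n}\geq1/4$. As $r\leq1$, for this target
$\mu^{\otimes n}\{r>1/8\}\geq1/8$. Since $n$ was arbitrary, the rule is not
PAC. \hfill$\blacksquare$
\smallskip

\begin{remark}
Nothing is lost in sample complexity. Let $d\geq1$, $\e\leq1$ and
$n\geq\max\{d,2/\e\}$, and take $k=\lfloor\e n/2\rfloor$ in (\ref{eq:tail}).
Since $\binom{n+k}{k}\geq(n/k)^k\geq(2/\e)^k$ and
$\Phi_d(n+k)\leq\Phi_d(2n)\leq(2en/d)^d$, we get
\[\mu^{\otimes n}\{r>\e\}\leq 2\,(2en/d)^d\,2^{-\e n/2}.\]
This is the bound of \cite{BEHW} for well-behaved classes. It gives confidence
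$1-\delta$ from $O\bigl(\e^{-1}(d\log(2/\e)+\log(1/\delta))\bigr)$ examples.
The estimate stated in \cite{Pestov} has $\e^{-2}$ in place of $\e^{-1}$.
\end{remark}

\section{Conclusion}

Pestov's theorem splits into two independent facts. Lemma~\ref{l:count} uses
the VC dimension and no additional axioms, while Lemma~\ref{l:rule} uses MA and
makes no mention of the VC dimension. Together they give a consistent PAC rule
with values in $\CC$, whatever the cardinality of $\CC$. We have not considered
the further results of \cite{Pestov} on restricted families of measures.

As in \cite{Pestov}, all that is needed of MA is that fewer than $\cont$ null
sets have a null union. We do not know whether Theorem~\ref{th:main} holds in
ZFC alone. The example of \cite{CFR} does not decide this, since it exhibits
one consistent rule that fails and leaves room for another rule to succeed.

\begin{thebibliography}{99}

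\bibitem{CFR} M.~J. de Arruda Campos, G.~Fernandes and V.~de Oliveira
Rodrigues, ``A Borel concept class of VC dimension one with a non-PAC
consistent learner in ZFC,'' arXiv:2608.30246, 2026.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth,
``Learnability and the Vapnik--Chervonenkis dimension,'' {\em J. ACM}, vol.~36,
pp.~929--965, 1989.

\bibitem{CG} M.~C. Campi and S.~Garatti, ``The exact feasibility of randomized
solutions of uncertain convex programs,'' {\em SIAM J. Optim.}, vol.~19,
pp.~1211--1230, 2008.

\bibitem{DD} M.~Durst and R.~M. Dudley, ``Empirical processes,
Vapnik--Chervonenkis classes and Poisson processes,'' {\em Probab. Math.
Statist.}, vol.~1, pp.~109--115, 1980.

\bibitem{Gupta} D.~Gupta, ``Null measurability at the symmetrization interface
in VC learning,'' arXiv:2604.25028, 2026.

\bibitem{HS} S.~Hanneke and A.~Shaeiri, ``Adversarially robust PAC learning
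with optimal VC rates,'' arXiv:2609.24260, 2026.

\bibitem{HLW} D.~Haussler, N.~Littlestone and M.~K. Warmuth, ``Predicting
$\{0,1\}$-functions on randomly drawn points,'' {\em Inform. and Comput.},
vol.~115, pp.~248--292, 1994.

\bibitem{Kechris} A.~S. Kechris, {\em Classical Descriptive Set Theory},
Springer, 1995.

\bibitem{KW} L.~S. Krapp and L.~Wirth, ``Measurability in the fundamental
theorem of statistical learning,'' arXiv:2410.10243, 2024.

\bibitem{Kunen} K.~Kunen, {\em Set Theory: An Introduction to Independence
Proofs}, North-Holland, 1980.

\bibitem{MS} D.~A. Martin and R.~M. Solovay, ``Internal Cohen extensions,''
{\em Ann. Math. Logic}, vol.~2, pp.~143--178, 1970.

\bibitem{Matousek} J.~Matou\v{s}ek, ``Bounded VC-dimension implies a fractional
Helly theorem,'' {\em Discrete Comput. Geom.}, vol.~31, pp.~251--255, 2004.

\bibitem{Miller} A.~W. Miller, ``Special subsets of the real line,'' in
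{\em Handbook of Set-Theoretic Topology}, North-Holland, 1984, pp.~201--233.

\bibitem{Pestov10} V.~Pestov, ``PAC learnability of a concept class under
non-atomic measures: a problem by Vidyasagar,'' in {\em Proc. Algorithmic
Learning Theory (ALT)}, 2010; arXiv:1006.5090.

\bibitem{Pestov} V.~Pestov, ``PAC learnability versus VC dimension: a footnote
to a basic result of statistical learning,'' in {\em Proc. Int. Joint Conf. on
Neural Networks}, 2011, pp.~1141--1145; arXiv:1104.2097.

\bibitem{Sauer} N.~Sauer, ``On the density of families of sets,''
{\em J. Combin. Theory Ser. A}, vol.~13, pp.~145--147, 1972.

\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis, ``On the uniform convergence
of relative frequencies of events to their probabilities,'' {\em Theory Probab.
Appl.}, vol.~16, pp.~264--280, 1971.

\end{thebibliography}

\end{document}
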